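# Design of Resource Agents without a Model of the Resource: Near-Optimal Tracking in the PQ Plane and a Polynomial Loss from Dimension Four On

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource agent in a real-time grid-control system must follow setpoint requests with points of a time-varying feasible set, while keeping the accumulated error small. Known guarantees rest on structural conditions that must be checked for each device. We ask whether one agent, with no model of its device, can match the best agent designed for that device. A device is described by a bounded collection of compact sets, which may occur in any order.

For setpoints in the $PQ$ plane the answer is yes. We construct policies whose error, for every collection and every horizon $T$, is at most an absolute constant times the minimax error for that collection and horizon. This holds for deterministic resources, and for uncertain resources with convex feasible sets under persistent prediction. For uncertain resources with non-convex sets, a constant multiple of the diameter of the operating range is added.

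For uncertain resources in dimension three, the same holds with a factor $O(\log^4T)$. In every dimension $d\ge4$ it fails polynomially. For each non-randomized policy there is an uncertain resource on which a tailored policy keeps the error at most $1$, while the error of the given policy exceeds $T^{\alpha_d}$ infinitely often on some run. Here $\alpha_d>0$ and $\alpha_d\to1/2$. We do not address running time.

## I. Introduction

We consider a device that is connected to an electrical grid and steered by explicit power setpoints. In the COMMELEC framework [2], a *resource agent* (RA) advertises a convex set of setpoints, receives a request from that set, and implements a setpoint that the device can deliver. The two may differ because the device is discrete or because its limits have changed. Bernstein, Bouman and Le Boudec [1] proposed to judge an RA by the running sum of these differences, the *accumulated error*. They showed, in a restricted setting, that the closed loop converges on average if this error is bounded. They concluded that every RA should be built to have this property.

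Their tool is error diffusion [3]. They prove boundedness for discrete real-power resources, and for uncertain resources whose sets satisfy a projection-translation invariance condition. Other boundedness results cover collections of polytopes with finitely many face normals [4]–[6]; see also [7], [8] for greedy rules of this kind. These works fix a greedy rule and give conditions under which it succeeds. Outside those conditions, error diffusion can diverge even on a resource that is easy to track (Section III-C). The designer is then left to find a new rule for each device.

This leads to two questions.

1. Is there a single RA that, without being told which device it manages, tracks about as well as the best RA designed for that device?
2. Does the answer change when the setpoint has more than two coordinates, as for a device connected to several phases?

Our first main contribution is a positive answer to the first question in the $PQ$ plane (Theorem 1). It covers both classes of resources in [1], with an additive term for uncertain non-convex ones. The sets need only be compact with bounded union. If any policy has bounded accumulated error on a planar resource, then so does ours. Otherwise, ours attains the optimal order of growth.

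The second main contribution locates the dimension at which this breaks down for uncertain resources. The cost of having no model is at most polylogarithmic in dimension three (Theorem 2), and it is polynomial from dimension four on (Theorem 3).

The key ideas are as follows. Error diffusion pulls the error towards the origin. We pull it towards a convex *dead zone*, whose shape is learned online. By averaging the reachable sets of an arbitrary policy, we show that a single fixed shape certifies that policy's performance. The use of Minkowski sums and differences to cancel disturbances goes back to Pontryagin [9].

To learn the shape, we use the perturbed leader of Kalai and Vempala [10] and the averaging argument behind Steiner-point algorithms for convex body chasing [11]–[13]. Chasing was applied to control with unknown models in [14]. The ratios in [11]–[13] grow with the dimension, whereas our space of shapes is infinite-dimensional. We obtain a constant because the second differences of planar support functions decay fast enough across scales.

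The lower bound uses a martingale adversary, as is common in online learning [15]. The difficulty is that every realization must be an easy resource. We achieve this with convex functions that are strongly curved along a Brownian path. They are built scale by scale, in the spirit of laminate constructions [16], using the transience of Brownian motion in $\mathbb R^3$.

Section II fixes the model. Sections III and IV state the results in the plane and in higher dimensions. Section V proves the upper bounds, Section VI proves the lower bound, and Section VII concludes.

## II. Preliminaries

### A. Notation

Norms are Euclidean, $U(a,r)$ is an open ball, and $C$ denotes absolute constants that may change from line to line.

A *body* is a non-empty compact convex subset of $\mathbb R^d$, and $\mathcal K$ is the set of bodies. The support function $h_G(u)=\max_{g\in G}\langle g,u\rangle$ is additive under Minkowski sums. Every convex, positively homogeneous function on $\mathbb R^d$ is a support function. We write $d_H$ for the Hausdorff distance, which for bodies equals $\max_{\|u\|=1}|h_G(u)-h_{G'}(u)|$, and we put $\|G\|=d_H(G,\{0\})$. The set $\{G:\|G\|\le R\}$ is compact. See [17] for these facts.

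A body $I$ is a *summand* of $K$ if $K=I+H$ for some body $H$. The mean of a bounded random body is defined by $h_{\mathbb EG}=\mathbb Eh_G$.

### B. Resources and Policies

A *resource* is a non-empty collection $\mathbb F$ of non-empty compact subsets of $\mathbb R^d$ whose union has finite diameter $D$. At step $k\ge1$, the RA sees a request $x_k$ and a set $I_k\in\mathbb F$, and it implements a point $y_k\in I_k$. Put $\mathcal C_k=\operatorname{conv}I_k$. We use the two advertising rules of [1], [6].

- For a *deterministic* resource, $I_k$ is known when the advertisement is made, and $x_k\in\mathcal C_k$.
- For an *uncertain* resource, the RA uses the persistent predictor, so $x_k\in\mathcal C_{k-1}$. An initial set $I_0\in\mathbb F$ is observed at the start.

A *run* is any sequence of sets and requests that obeys the relevant rule. A *policy* is a non-randomized rule that selects $y_k$ from the observations up to and including step $k$. The accumulated error is $e_k=\sum_{i\le k}(y_i-x_i)$. Our benchmark is

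$$V_T=V_T(\mathbb F)=\inf_{\text{policies}}\ \sup_{\text{runs of }\mathbb F}\ \max_{k\le T}\|e_k\|.$$

The policy in the infimum may be designed for $\mathbb F$ and $T$. The value $V_T$ is finite and non-decreasing in $T$. The first step alone shows that, for $I,I'\in\mathbb F$,

$$d_H(I,\operatorname{conv}I)\le V_1\ \ \text{(deterministic)},\qquad d_H(\operatorname{conv}I,\operatorname{conv}I')\le V_1\ \ \text{(uncertain)}.\tag{1}$$

## III. Agents without a Model: The PQ Plane

### A. A General Construction

Given a body $H_k$, called the dead zone, implement

$$y_k\in\arg\min_{y\in I_k}\operatorname{dist}(x_k-e_{k-1}-y,\,H_k).\tag{2}$$

Error diffusion is the case $H_k=\{0\}$. Put $r_k=\operatorname{dist}(-e_k,H_k)$. Under (2),

$$r_k=\operatorname{dist}(x_k-e_{k-1},\,I_k+H_k),\qquad \|e_k\|\le r_k+\|H_k\|.\tag{3}$$

**Lemma 1.** *Consider an uncertain resource in $\mathbb R^d$, and put $N_k=\mathcal C_k+H_k$. Suppose that $0\in H_0$ and that $I_k+H_k=N_k$ for all $k\ge1$. Then rule (2) gives*

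$$\|e_T\|\le\|H_T\|+\sum_{k=1}^Td_H(N_k,N_{k-1}).$$

*Proof.* Since $x_k\in\mathcal C_{k-1}$, the point $x_k-e_{k-1}$ lies within $r_{k-1}$ of $N_{k-1}$. By (3), $r_k\le r_{k-1}+d_H(N_k,N_{k-1})$. Finally, $r_0=0$. ∎

In particular, if all sets of $\mathbb F$ are summands of one body, an RA that knows this body can keep $N_k$ constant and the error bounded.

### B. Main Result

**Theorem 1.** *Let $d=2$. For each of the two advertising rules there is one policy of the form (2), depending on neither $\mathbb F$ nor $T$, such that the following holds for every resource $\mathbb F$, every run and every $T$.*

1. *If the resource is deterministic, then $\|e_T\|\le C\,V_T(\mathbb F)$.*
2. *If it is uncertain and its sets are convex, then $\|e_T\|\le C\,V_T(\mathbb F)$.*
3. *If it is uncertain and its sets are arbitrary, then $\|e_T\|\le C\,(V_T(\mathbb F)+D)$.*

The proof is in Section V.

### C. Example: A Converter with Moving Limits

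Consider an uncertain resource whose sets are non-empty intersections of a disc with half-planes. The disc has radius at most $r$, and its center moves in a bounded region. The half-planes have normals in a fixed finite set and arbitrary offsets.

A planar body $I$ is a summand of $K$ exactly when its boundary length measure, indexed by the outer normal, is dominated by that of $K$ [17]. Let $K$ be the sum of a disc of radius $r$ and one segment of length $2r$ orthogonal to each normal. All sets of the resource are summands of $K$. By Lemma 1, $V_T$ is bounded. Hence the policy of Theorem 1 has bounded error, without knowing $r$ or the normals.

Error diffusion fails already for unit discs with centers on the unit circle. Let $z=x_k-e_{k-1}$, and let $I_k$ have center $c\perp z$. Then $y_k=c+u$ with $u=(z-c)/\|z-c\|$. A suitable next request makes the new value of $\|z\|$ equal to $\|z-u\|+1$. The increase is a positive continuous function of $\|z\|$, so the error diverges.

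## IV. Agents without a Model: Higher Dimensions

A device with $n$ phases or connection points has setpoints in $\mathbb R^{2n}$, or in $\mathbb R^n$ if only real power is controlled. This section concerns uncertain resources.

**Theorem 2.** *For $d=3$, parts 2 and 3 of Theorem 1 hold with $C$ replaced by $C\log^4(T+2)$.*

**Theorem 3.** *There are numbers $\alpha_d>0$ for $d\ge4$, with $\alpha_d\to1/2$, for which the following holds. For every policy for uncertain resources in $\mathbb R^d$, there is a resource $\mathbb F$ of centered, possibly degenerate ellipsoids in the unit ball such that:*

1. *some policy has $\|e_T\|\le1$ for all $T$ on all runs of $\mathbb F$;*
2. *the given policy has $\limsup_{T}\|e_T\|/T^{\alpha_d}=\infty$ on some run of $\mathbb F$.*

**Remark 1.** The limit $1/2$ is best possible. Apply error diffusion to convex sets, and put $z_k=x_{k+1}-e_k$. Then $\langle z_{k-1}-y_k,x_{k+1}-y_k\rangle\le0$, so $\|z_k\|^2\le\|z_{k-1}\|^2+\|x_{k+1}\|^2$. The error is therefore $O(\sqrt T)$ in every dimension.

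## V. Learning the Dead Zone: Generic Approach and Proofs

### A. Following the Best Body

Put $L_T=1$ if $d=2$, and $L_T=\log^4(T+2)$ if $d=3$.

**Lemma 2.** *Let $d\in\{2,3\}$, let $\ell_1,\ell_2,\ldots:\mathcal K\to[0,\infty)$ be continuous, and put*

$$\beta_T=\min_{G\in\mathcal K}\Big(\|G\|+\sum_{k\le T}\ell_k(G)\Big).$$

*There are bounded random bodies $\hat G_k$, constructed from $\ell_1,\ldots,\ell_k$ only, such that $G_0=\{0\}$ and $G_k=\mathbb E\hat G_k$ satisfy, for all $T$,*

$$\sum_{k=1}^T\big(\mathbb E\,\ell_k(\hat G_k)+d_H(G_k,G_{k-1})\big)\le CL_T\beta_T.$$

Our policies use only the means $G_k$, so they are not randomized.

*Proof.* **Coordinates.** Let $\mathcal T_0$ be the triangulation of the $\ell_1$ unit sphere by its facets. Obtain $\mathcal T_j$ from $\mathcal T_{j-1}$ by midpoint subdivision, which splits each segment in two and each triangle in four. The level-$0$ coordinates $c_{0,a}(G)$ are the values of $h_G$ at the $2d$ vertices. For $j\ge1$ and an edge $a=[u,v]$ of $\mathcal T_{j-1}$, put

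$$c_{j,a}(G)=\tfrac12\big(h_G(u)+h_G(v)\big)-h_G\big(\tfrac{u+v}2\big)\ge0.$$

All coordinates are linear in $h_G$.

Suppose $\|G\|\le R$. Along any line, $h_G$ is convex with slopes in $[-R,R]$. The number $c_{j,a}(G)$ is at most the length of $a$ times the increase of the slope inside $a$. So the edges on one line contribute at most $CR2^{-j}$ in total. The edges of $\mathcal T_{j-1}$ lie on at most $C2^{j(d-2)}$ lines. Hence

$$\sum_a|c_{j,a}(G)|\le CR\,2^{j(d-3)}.\tag{4}$$

Now let $\|G'\|\le R$ as well. The piecewise affine interpolants of $h_G-h_{G'}$ on $\mathcal T_j$ and $\mathcal T_{j-1}$ differ by at most $\max_a|c_{j,a}(G)-c_{j,a}(G')|$. The interpolation error on $\mathcal T_J$ is at most $CR2^{-J}$. Thus, for every $J$,

$$d_H(G,G')\le C\sum_{j\le J}\max_a|c_{j,a}(G)-c_{j,a}(G')|+CR2^{-J}.\tag{5}$$

In particular, the coordinates determine the body.

**A fixed radius $R$.** Put $b_j=2^{j/2}$ if $d=2$, and $b_j=(j+1)^{-3}$ if $d=3$. Let $\xi_{j,a}$ be independent with density $\frac12e^{-|\xi|}$, and define

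$$P(G)=\sum_jb_j\sum_a\xi_{j,a}c_{j,a}(G),\qquad \Psi_k=\min_{\|G\|\le R}\Big(P(G)+\sum_{s\le k}\ell_s(G)\Big).$$

We have $\mathbb E\max_a|\xi_{j,a}|\le C(j+1)$. By (4), the series for $P$ converges uniformly on $\{\|G\|\le R\}$ almost surely, and $\mathbb E\sup|P|\le CR$. Put $\Delta_k=\mathbb E(\Psi_k-\Psi_{k-1})$. Evaluating at a minimizer for $\beta_t$ gives

$$\sum_{k\le t}\Delta_k\le CR\qquad\text{whenever }\beta_t\le R.\tag{6}$$

As a function of one variable $\xi_{j,a}$, the value $\Psi_k$ is concave and Lipschitz. Wherever it is differentiable, its derivative equals $b_jc_{j,a}(G)$ for every minimizer $G$. So the minimizer $\hat G_k^R$ is almost surely unique, and its coordinates are measurable. Let $G_k^R$ be its mean.

Testing $\Psi_{k-1}$ with $\hat G_k^R$ gives $\Psi_k-\Psi_{k-1}\ge\ell_k(\hat G_k^R)\ge0$. Hence

$$\mathbb E\,\ell_k(\hat G_k^R)\le\Delta_k.\tag{7}$$

Integration by parts gives $b_jc_{j,a}(G_k^R)=\mathbb E[\operatorname{sign}(\xi_{j,a})\Psi_k]$. Since $\Psi_k\ge\Psi_{k-1}$, it follows that

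$$|c_{j,a}(G_k^R)-c_{j,a}(G_{k-1}^R)|\le\Delta_k/b_j.$$

Apply (5) with $J=\lceil\log_2T\rceil$. As $\sum_{j\le J}b_j^{-1}\le CL_T$, we get

$$d_H(G_k^R,G_{k-1}^R)\le CL_T\Delta_k+CR/T.\tag{8}$$

**Doubling.** The sequence $\beta_k$ is non-decreasing. While $\beta_k=0$, take $\hat G_k=\{0\}$, which costs nothing. Afterwards take $\hat G_k=\hat G_k^{R_k}$ with $R_k=2^{\lceil\log_2\beta_k\rceil}$.

Consider the steps $k\le T$ with $R_k=R$. The first of them has movement at most $2R$. By (6)–(8), the remaining movements and all losses in these steps total at most $CL_TR$. The values of $R$ that occur sum to at most $4\beta_T$. ∎

### B. Result for Uncertain Resources

For a given run, define

$$\ell_k(G)=\min_{H\in\mathcal K}d_H(\mathcal C_0+G,\ \mathcal C_k+H).\tag{9}$$

This is the uniform distance from $h_{\mathcal C_0}+h_G-h_{\mathcal C_k}$ to the convex cone of support functions. It is therefore convex and $1$-Lipschitz in $h_G$.

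**Lemma 3.** *For the losses (9), $\beta_T\le2V_T$.*

*Proof.* Take a policy with error at most $c$ up to time $T$. With all runs of this policy allowed, define

$$Z_k=\overline{\operatorname{conv}}\{x_{j+1}-e_j:0\le j\le k\},\qquad E_{k,I}=\overline{\operatorname{conv}}\{-e_j:1\le j\le k,\ I_j=I\}.$$

For every $I\in\mathbb F$ and $1\le k\le T$,

$$Z_{k-1}\subseteq E_{k,I}+\operatorname{conv}I\subseteq Z_k.$$

The first inclusion holds because any run can be continued with $I_{j+1}=I$, and $x_{j+1}-e_j=-e_{j+1}+y_{j+1}$. The second holds because every point of $\operatorname{conv}I$ may be requested after $I_j=I$.

Put $E_I=\frac1T\sum_{k=1}^TE_{k,I}$, so that $\|E_I\|\le c$. Every body $E_I+\operatorname{conv}I$ lies between $\frac1T\sum_{k=0}^{T-1}Z_k$ and $\frac1T\sum_{k=1}^TZ_k$. These two bodies are at distance $d_H(Z_0,Z_T)/T\le c/T$. Thus $G=E_{I_0}$ has $\ell_k(G)\le c/T$ for all $k$, and $\beta_T\le2c$. ∎

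*Proof of Theorem 1, parts 2 and 3, and of Theorem 2.* Apply Lemma 2 to (9). Let $H_0=\{0\}$, let $H_k$ attain the minimum in $\ell_k(G_k)$, and put $N_k=\mathcal C_k+H_k$. By Jensen's inequality, $d_H(N_k,\mathcal C_0+G_k)\le\mathbb E\ell_k(\hat G_k)$. Lemmas 2 and 3 then give

$$\Sigma:=\sum_{k\le T}d_H(N_k,N_{k-1})\le CL_TV_T.$$

By (1), $\|H_T\|=d_H(N_T,\mathcal C_T)\le\Sigma+V_1$. If the sets are convex, Lemma 1 completes the proof.

For general sets, put the origin at a point of $I_0$, so that $\|N_k\|\le D+\Sigma$ for $k\le T$. From the first step $k\ge1$ at which $I_k$ is not convex, use the dead zone $H_k+dN_k$ instead of $H_k$.

By Carathéodory's theorem, each point of $\mathcal C_k$ is a convex combination of points of $I_k$ in which some weight is at least $1/(d+1)$. Hence $I_k+d\,\mathcal C_k=(d+1)\mathcal C_k$, and

$$I_k+H_k+dN_k=(d+1)N_k.$$

Lemma 1 applies again. The change of dead zone adds at most $d(D+\Sigma)$ to the movement, so $\|e_T\|\le C(\Sigma+V_1+D)$. ∎

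### C. Result for Deterministic Resources

Let $d=2$. We need a directional version of the maximum stepsize of [1].

Fix a unit vector $u$, and write $\bar x$ for the coordinate of $x$ along $u^\perp$. The *$\varepsilon$-cap* of a compact set $S$ is $\{s\in S:\langle s,u\rangle\ge h_S(u)-\varepsilon\}$. Let $S_\varepsilon\subset\mathbb R$ be its image under $x\mapsto\bar x$.

The *gaps* are the components of $(\operatorname{conv}S_0)\setminus S_\varepsilon$. They are open intervals with endpoints in $S_\varepsilon$. Let $g_S(\varepsilon)$ be the length of the longest gap, or $0$ if there is none. For a body $G$, let $w_G(\varepsilon)$ be the length of the interval $G_\varepsilon$. Define

$$\delta_S(G,u)=\inf\{\varepsilon>0:g_S(\varepsilon)\le w_G(\varepsilon)+\varepsilon\},\qquad \delta_S(G)=\sup_u\delta_S(G,u).$$

Since $g_S$ is non-increasing and $w_G$ is non-decreasing, the inequality holds for every $\varepsilon>\delta_S(G,u)$. Clearly $\delta_S\le\operatorname{diam}S$. If $d_H(G,G')\le\eta$, then $w_{G'}(\varepsilon+2\eta)\ge w_G(\varepsilon)-2\eta$. So $\delta_S(\cdot,u)$ and $\delta_S$ are $2$-Lipschitz.

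**Lemma 4.**

*(a) Every bounded random body $G$ satisfies $\delta_S(2\,\mathbb EG,u)\le4\,\mathbb E\delta_S(G,u)$.*

*(b) For every body $G$ and point $z$,*

$$\operatorname{dist}(z,G+S)\le\max\big\{d_H(S,\operatorname{conv}S),\ \operatorname{dist}(z,G+\operatorname{conv}S)+3\delta_S(G)\big\}.$$

*(c) For a deterministic resource and the losses $\ell_k=\delta_{I_k}$, we have $\beta_T\le12V_T$.*

*Proof.* (a) Let $\varepsilon>2\,\mathbb E\delta_S(G,u)$. By Markov's inequality, $w_G(\varepsilon)\ge g_S(\varepsilon)-\varepsilon$ with probability at least $1/2$. Averaging the leftmost points of the caps, and likewise the rightmost ones, shows that $w_{\mathbb EG}(\varepsilon)\ge\mathbb Ew_G(\varepsilon)$. Therefore

$$w_{2\mathbb EG}(2\varepsilon)=2w_{\mathbb EG}(\varepsilon)\ge g_S(\varepsilon)-\varepsilon\ge g_S(2\varepsilon)-2\varepsilon.$$

(b) If $z\in G+\operatorname{conv}S$, the first term suffices. Otherwise let $p+x$, with $p\in G$ and $x\in\operatorname{conv}S$, be the projection of $z$ onto $G+\operatorname{conv}S$. Let $u$ point from it to $z$. Then $p$ and $x$ maximize $\langle\cdot,u\rangle$ on their sets.

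Let $\varepsilon>\delta_S(G)$. The interval $\bar p+\bar x-G_\varepsilon$ contains $\bar x\in\operatorname{conv}S_0$ and has length at least $g_S(\varepsilon)-\varepsilon$. It either meets $S_\varepsilon$ or lies in one gap. In both cases it is within $\varepsilon$ of $S_\varepsilon$. So there are points $p'$ and $s$ in the $\varepsilon$-caps of $G$ and $S$ such that $p'+s$ differs from $p+x$ by at most $\varepsilon$ along $u^\perp$. Along $u$ they differ by at most $2\varepsilon$.

(c) Take a policy with error at most $c$ up to time $T$. Let $Z_k$ be the closed convex hull of all values $-e_j$, $0\le j\le k$, over all its runs. Fix $S\in\mathbb F$ and $u$, and put $\varepsilon_k=h_{Z_k}(u)-h_{Z_{k-1}}(u)$. Then $\sum_{k\le T}\varepsilon_k\le c$.

Let $\varepsilon>\varepsilon_k$. Some run reaches, before step $k$, a value $\zeta=-e_j$ in the $\varepsilon$-cap of $Z_k$. If $g_S(\varepsilon)>0$, continue this run with the set $S$. Request the point $x$ in the $0$-cap of $\operatorname{conv}S$ for which $\bar x$ is the midpoint of a longest gap.

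The response $y$ satisfies $\zeta+x-y\in Z_k$ and $\langle x-y,u\rangle\ge0$. Hence $y$ is in the $\varepsilon$-cap of $S$, and $\zeta+x-y$ is in the $\varepsilon$-cap of $Z_k$. It follows that

$$w_{Z_k}(\varepsilon)\ge|\bar x-\bar y|\ge g_S(\varepsilon)/2.$$

The inequality between the outer terms is trivial if $g_S(\varepsilon)=0$. Thus $\delta_S(2Z_k,u)\le2\varepsilon_k$.

Apply (a) to $2Z_k$ with $k$ uniform in $\{1,\ldots,T\}$. The body $G=\frac4T\sum_{k=1}^TZ_k$ satisfies $\|G\|\le4c$, and $\delta_S(G,u)\le8c/T$ for all $S$ and $u$. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 2 to $\ell_k=\delta_{I_k}$, and use (2) with $H_k=2G_k$. Since $x_k\in\mathcal C_k$, relations (1), (3) and Lemma 4(a), (b) give

$$r_k\le\max\big\{V_1,\ r_{k-1}+2d_H(G_k,G_{k-1})+12\,\mathbb E\ell_k(\hat G_k)\big\}.$$

Also $\|H_T\|\le2\sum_{k\le T}d_H(G_k,G_{k-1})$. Hence $\|e_T\|\le V_1+C\beta_T\le CV_T$ by Lemma 4(c). ∎

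## VI. Proof of Theorem 3

In this section $q(p)=\|p\|^2/2$, and $B$ is Brownian motion in $\mathbb R^m$ from the origin, normalized so that $\mathbb E\|B_t\|^2=t$.

### A. Key Property: Curvature Promised along a Path

We want to promise large curvature at the current position of $B$, using only its past. All promises must then be honored by one convex function, which may depend on the whole path.

**Definition 1.** A *seed* of length $n\ge2$ in $\mathbb R^m$ is a list of weights $v_0,\ldots,v_{n-1}\in[0,\sqrt n]$, where $v_i$ is a measurable function of the path up to time $i/n$. For every continuous path from the origin, we require the following.

1. The balls $U_i=U(B_{i/n},2/\sqrt n)$ with $v_i>0$ are disjoint and lie in $U(0,3/2)$.
2. There is a function $\Phi$ with compact support in $U(0,2)$ such that $q+\Phi$ is convex, and $q+\Phi-v_iq$ is convex on each $U_i$.

The *gain* of the seed is $\lambda=\frac1n\sum_i\mathbb Ev_i$.

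**Proposition 1.** *If $\mathbb R^m$ has a seed of length $n$ and gain $\lambda>1$, then the conclusion of Theorem 3 holds for all $d\ge m+1$, with any exponent $0<\alpha<\log\lambda/\log n$.*

**Lemma 5.** *There is a seed in $\mathbb R^3$ with gain $\lambda>1$.*

**Lemma 6.** *For each $\varepsilon>0$ there are $m$ and a seed in $\mathbb R^m$ with $\lambda\ge n^{1/2-\varepsilon}$.*

Together these three statements prove Theorem 3.

### B. Proof of Proposition 1

We work in a coordinate subspace $\mathbb R^{m+1}$, with points $(p,s)\in\mathbb R^m\times\mathbb R$.

**Step 1: Iterating the seed.** For a word $\omega=i_1\cdots i_j$ over $\{0,\ldots,n-1\}$, put

$$t_\omega=\sum_{l}i_ln^{-l},\qquad U_\omega=U(B_{t_\omega},2n^{-j/2}),\qquad B^\omega_t=n^{j/2}\big(B_{t_\omega+tn^{-j}}-B_{t_\omega}\big).$$

Define $v_\emptyset=1$ and $v_{\omega i}=v_\omega\,v_i(B^\omega)$. The weight $v_\omega$ depends only on the path up to $t_\omega$, so it is independent of $B^\omega$. Therefore

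$$n^{-J}\sum_{|\omega|=J}\mathbb Ev_\omega=\lambda^J.\tag{10}$$

The balls of positive weight at each level are disjoint, and each lies in the ball of its parent.

Let $\Phi^\omega$ be the function that the seed provides for $B^\omega$. Put $\Phi_\omega(p)=n^{-j}\Phi^\omega(n^{j/2}(p-B_{t_\omega}))$, which has compact support in $U_\omega$. Define

$$F_0=q,\qquad F_{j+1}=F_j+\sum_{|\omega|=j}v_\omega\Phi_\omega.$$

On a level-$j$ ball of positive weight, $F_{j+1}=(F_j-v_\omega q)+v_\omega(q+\Phi_\omega)$. Convexity is a local property, so induction gives three facts:

- $F_j$ is convex;
- $F_j-q$ has compact support in $U(0,2)$;
- $F_j-v_\omega q$ is convex on $U_\omega$ whenever $|\omega|=j$.

**Step 2: Every path gives an easy resource.** Fix $J\ge1$, and put $N=n^J$ and $\rho=N^{-1/2}$. For $|\omega|=J$ and $a=B_{t_\omega}$, let $\mathcal E_\omega$ be the ellipsoid with support function

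$$h_\omega(p,s)=v_\omega\rho\sqrt{\rho^2s^2+\|p-sa\|^2}.$$

We claim that, for every path, all the $\mathcal E_\omega$ are summands of one centrally symmetric body $K$ with

$$\|K\|\le C_0\sqrt n\,(J+1),\tag{11}$$

where $C_0$ is absolute. Define

$$g_j(p,s)=12\|(p,s)\|+|s|\,(F_j-q)(p/s),$$

with the last term zero when $s=0$. On $U(0,2)$, the Hessian of $\sqrt{1+\|p\|^2}$ is at least $5^{-3/2}\,\mathrm{Id}$. So $g_j(\cdot,1)-F_j$ is convex there.

By homogeneity and evenness, $g_j$ is locally convex where $\|p\|<2|s|$. Near every other nonzero point it equals $12\|(p,s)\|$. A continuous function on $\mathbb R^{m+1}$ that is locally convex off the origin is convex, so $g_j$ is convex. Also $F_j\le2$ on $U(0,2)$ by convexity, so $g_j\le14\|\cdot\|$. Thus

$$h_K=3\sqrt n\sum_{j=0}^Jg_j+81\|\cdot\|$$

defines a symmetric body satisfying (11).

It remains to show that $h_K-h_\omega$ is locally convex off the origin. We may assume $v_\omega>0$, so $\|a\|<3/2$. Two open regions cover the nonzero points.

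*The region $\|p-sa\|<|s|/2$.* By homogeneity and evenness, take $s=1$. The function $f=h_\omega(\cdot,1)$ satisfies

$$\nabla^2f(p)\preceq v_\omega\min\{1,\rho/\|p-a\|\}\,\mathrm{Id}.$$

Let $j\le J$ be the largest index with $\|p-a\|<\frac12n^{-j/2}$, and let $\omega'$ be the prefix of $\omega$ of length $j$. By condition 1 of Definition 1, $a$ is within $\frac32n^{-j/2}$ of the center of $U_{\omega'}$. So $p\in U_{\omega'}$.

We have $v_\omega\le n^{(J-j)/2}v_{\omega'}$. If $j<J$, we also have $\|p-a\|\ge\frac12n^{-(j+1)/2}$. In all cases, therefore, $\nabla^2f(p)\preceq2\sqrt n\,v_{\omega'}\mathrm{Id}$. By Step 1, $3\sqrt nF_j-f$ is convex near $p$. Hence so is $3\sqrt n\,g_j(\cdot,1)-f$.

*The region $\|p-sa\|>|s|/3$.* At a unit vector $x=(p,s)$ of this region, $\|p-sa\|\ge1/9$. Write $h_\omega(x)=v_\omega\rho\|\Lambda x\|$ with $\Lambda(p,s)=(p-sa,\rho s)$. Here $v_\omega\rho\le1$ and $\|\Lambda\|\le3$. So the Hessian of $h_\omega$ at $x$ has norm at most $81$, and it annihilates $x$. It is dominated by the Hessian of $81\|\cdot\|$.

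The claim follows.

**Step 3: Some path defeats the policy.** Fix a finite run, up to and including its next request. We continue it for $N$ steps, numbered $k=1,\ldots,N$. Fix a scale $\theta>0$.

Given a path, put $M_k=(B_{k/N},1)$. Let $I_k=\theta\mathcal E_\omega$, where $t_\omega=(k-1)/N$. Let $x_{k+1}$ maximize $\langle M_k,\cdot\rangle$ over $I_k$. Put $z_k=\sum_{i\le k}(x_{i+1}-y_i)$. Then

$$\langle M_k,z_k\rangle-\langle M_{k-1},z_{k-1}\rangle\ge h_{I_k}(M_k)-h_{I_k}(M_{k-1})+\langle M_k-M_{k-1},z_{k-1}-y_k\rangle.\tag{12}$$

Let $c_m=\mathbb E\sqrt{1+\|B_1\|^2}-1>0$ and $R=\theta c_m\lambda^J/\sqrt2$. Define

$$X=\sum_{k=1}^N\big(h_{I_k}(M_k)-h_{I_k}(M_{k-1})\big)-R\|M_N\|.$$

By (10), the sum has mean $\theta c_m\lambda^J$. Since $\mathbb E\|M_N\|\le\sqrt2$, we get $\mathbb EX\ge0$.

Let $X_k$ be the result of fixing the path up to time $k/N$ and integrating $X$ over the later increments. We choose the path one piece at a time. Once it is fixed up to $(k-1)/N$, the vector $z_{k-1}-y_k$ is determined. Over the next piece,

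$$X_k+\langle M_k-M_{k-1},z_{k-1}-y_k\rangle$$

has mean $X_{k-1}$. Choose a piece for which it is at least $X_{k-1}$. Summing and using (12), we obtain $\langle M_N,z_N\rangle\ge R\|M_N\|$. Hence

$$\|z_N\|\ge\theta c_m\lambda^J/\sqrt2.\tag{13}$$

**Step 4: One resource.** Start with $I_0=\{0\}$, and apply Step 3 in stages $r=1,2,\ldots$. In stage $r$, take $\theta=2^{-r}/(C_0\sqrt n(J+1))$. By Step 2, the sets of this stage are summands of a symmetric body $K_r$ with $\|K_r\|\le2^{-r}$.

If the stage starts after time $T$, then $\|e_{T+N}\|\ge\|z_N\|-\|e_T\|-2$. Since $\lambda>n^\alpha$, inequality (13) lets us choose $J$ so large that $\|e_{T+N}\|\ge r(T+N)^\alpha$. This proves part 2 for the collection $\mathbb F$ of all sets used.

Each $I\in\mathbb F$ is a summand of $K_*=\sum_rK_r$, and $\|K_*\|\le1$. Write $K_*=I+H_I$. Both summands are symmetric, so they contain $0$ and lie in $K_*$. Lemma 1 with $H_k=H_{I_k}$ proves part 1. ∎

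### C. Proof of Lemma 5

Here $m=3$. We allow auxiliary randomness that is independent of $B$ and known at time $0$. It is removed at the end.

We use the following standard facts [18]. Brownian motion in $\mathbb R^3$ hits a ball of radius $r$, centered at distance $R>r$, with probability $r/R$. It tends to infinity, and it spends finite expected time in a bounded set. On $[0,1]$ it stays uniformly close to any given continuous path from the origin with positive probability.

Put $t_i=i/n$ and

$$Y^i_s=\sqrt n\,(B_{t_i+s/n}-B_{t_i}),\qquad -i\le s\le n-i.$$

This has the law of a two-sided Brownian motion $Y$ on that interval. Fix $t\in(0,1)$, and let $i=\lfloor nt\rfloor$. For a fixed integrable variable $Z$, and a bounded measurable functional $g$ of the path on $[-L,L]$,

$$\mathbb E[Z\,g(Y^i)]\to\mathbb EZ\cdot\mathbb Eg(Y)\qquad(n\to\infty).\tag{14}$$

To see this, condition $Z$ on the auxiliary variables and the increments of $B$ outside $(t-\delta,t+\delta)$. The result is independent of $g(Y^i)$ for large $n$, and it tends to $Z$ in $L^1$ as $\delta\to0$.

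**Step 1: A bump.** Consider the polygonal arc with vertices

$$(-18,0,0),\quad(2,0,0),\quad(2,1,0),\quad(-2,1,0).$$

Let $\psi$ be smooth and convex, with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. Take the function equal to $\psi(p_1)$ within distance $1/4$ of the first leg, and to $p_1$ within distance $1/4$ of the other two legs. The two definitions agree where they overlap.

Multiply it by a smooth cutoff that is supported in this neighborhood and equals $1$ near the arc. Then multiply by a small positive constant, and translate by $b=(18,0,0)$. We obtain a smooth function $\phi$ and an open neighborhood $O$ of an arc from $0$ such that:

- $\phi$ is supported in $U(b,3)$, and $\|\nabla^2\phi\|\le1$;
- $\nabla^2\phi\succeq0$ on $O$;
- $\phi<0$ at the end of the arc.

Let $\mathcal P$ be the set of paths that stay in $O$ during $[0,1]$ and have $\phi<0$ at time $1$. Then $\gamma=\mathbb E[-\phi(Y_1);\,Y\in\mathcal P]$ is positive. The generator of $Y$ is $\Delta/6$, so Itô's formula and transience give

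$$\mathbb E\Big[\mathbf 1_{Y\in\mathcal P}\int_1^\infty\Delta\phi(Y_s)\,ds\Big]=6\gamma.\tag{15}$$

**Step 2: Admissible families.** Call a family $(F^t)_{0\le t\le1}$ of random smooth functions *admissible* if the following hold for all paths.

1. It is adapted, right-continuous in $t$, and changes only at finitely many fixed times.
2. Each $F^t$ equals $q$ outside $U(0,3/2)$. Its second and third derivatives have a non-random bound, and $\nabla^2F^t\succeq\eta\,\mathrm{Id}$ for a non-random $\eta>0$.
3. With $A_t=\nabla^2F^t(B_t)$, we have $\nabla^2F^u(B_t)\succeq A_t$ for all $u\ge t$.

Put $\chi(p)=(1-\|p\|)_+$ and $\mu(A)=1/\operatorname{tr}A^{-1}$. The function $\mu$ is monotone and homogeneous, and $\mu(A)\,\mathrm{Id}\preceq A$. The *score* of the family is

$$S=\mathbb E\int_0^1\chi(B_t)\mu(A_t)\,dt.$$

The family $F^t=q$ has positive score. We show that any score can be increased by a fixed factor greater than $1$.

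Put $\kappa=\min\{1/4,\gamma/48\}$, and let $n$ be large. Let $\Theta_0,\ldots,\Theta_{n-1}$ be new, independent, uniformly random rotations. Let $E_i$ be the event that

$$\|B_{t_i}\|<1,\qquad \Theta_iY^i_s\notin U(b,9)\ \text{ for all }s\le0,\qquad \Theta_iY^i\in\mathcal P.$$

Define

$$\phi_i(p)=\tfrac1n\phi\big(\sqrt n\,\Theta_i(p-B_{t_i})\big),\qquad \tilde F^t=F^t+\kappa\sum_{i:\,t_{i+1}\le t}\mathbf 1_{E_i}\,\mu(A_{t_i})\,\phi_i.$$

The support of $\phi_i$ lies in a ball $D_i$ of radius $3/\sqrt n$, all of whose points are within $21/\sqrt n$ of $B_{t_i}$. On $E_i$, this ball contains $B_{t_{i+1}}$, and the path up to $t_i$ stays at distance at least $9/\sqrt n$ from its center. So the balls $D_i$ for which $E_i$ occurs are disjoint.

On $E_i$ we also have $\nabla^2\phi_i(B_t)\succeq0$ for every $t\le t_{i+1}$. Thus property 3 is preserved.

By properties 2 and 3, for large $n$,

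$$\nabla^2F^u\succeq\tfrac12A_{t_i}\quad\text{on }U(B_{t_i},21/\sqrt n),\text{ for all }u\ge t_i.\tag{16}$$

Hence $\nabla^2\tilde F^u\succeq(\frac12-\kappa)A_{t_i}\succeq\frac\eta4\mathrm{Id}$ on each ball $D_i$ whose bump has been added by time $u$. The other requirements are immediate, so $\tilde F$ is admissible.

**Step 3: The score increases.** For $A\succ0$, put $W=\mu(A)^2A^{-2}$. Then $1/3\le\operatorname{tr}W\le1$. For every symmetric $Q$ with $\|Q\|\le2\mu(A)$,

$$\mu(A+\kappa Q)\ge(1-8\kappa^2)\mu(A)+\kappa\operatorname{tr}(WQ).\tag{17}$$

Indeed, $\kappa A^{-1/2}QA^{-1/2}$ has norm at most $2\kappa\le1/2$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,

$$(A+\kappa Q)^{-1}\preceq(1+8\kappa^2)A^{-1}-\kappa A^{-1}QA^{-1}.$$

Taking traces and using $1/(1-y)\ge1+y$ for $y<1$ gives (17).

By disjointness and (16), we may apply (17) with $A=A_t$ and $\kappa Q=\nabla^2\tilde F^t(B_t)-A_t$. The new score therefore satisfies

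$$\tilde S\ge(1-8\kappa^2)S+\kappa\int_0^1\tau_n(t)\,dt,$$

where, for $i=\lfloor nt\rfloor$ and $W_u=\mu(A_u)^2A_u^{-2}$,

$$\tau_n(t)=n\,\mathbb E\Big[\mathbf 1_{E_i}\mu(A_{t_i})\int_{t_{i+1}}^1\chi(B_u)\operatorname{tr}\big(W_u\nabla^2\phi_i(B_u)\big)\,du\Big].$$

The expected time spent in $D_i$ after $t_i$ is $O(1/n)$. So $\tau_n$ is bounded uniformly in $n$ and $t$.

Fix $t\in(0,1)$ at which $F$ does not change, and substitute $u=t_i+s/n$. Restrict both the integral and the avoidance condition in $E_i$ to $|s|\le L$. By transience, the resulting error tends to $0$ as $L\to\infty$, uniformly in $n$.

On this window, $\mathbf 1_{\|B_{t_i}\|<1}\,\mu(A_{t_i})\chi(B_u)W_u$ converges boundedly to $\chi(B_t)\mu(A_t)W_t$. The remaining factor is a function of $Y^i$ and $\Theta_i$. We apply (14) after averaging that factor over $\Theta_i$.

The path $\Theta_iY^i$ is independent of $\Theta_i$, and $\mathbb E[\Theta_i^{\mathsf T}Q\Theta_i]=\frac13(\operatorname{tr}Q)\,\mathrm{Id}$ for fixed $Q$. The two halves of $Y$ are independent, and its negative half avoids $U(b,9)$ with probability $1/2$. Letting $n\to\infty$ and then $L\to\infty$, we obtain from (15)

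$$\tau_n(t)\to\tfrac13\cdot\tfrac12\cdot6\gamma\ \mathbb E\big[\chi(B_t)\mu(A_t)\operatorname{tr}W_t\big]\ \ge\ \tfrac\gamma3\,\mathbb E\big[\chi(B_t)\mu(A_t)\big].$$

By dominated convergence,

$$\liminf_{n\to\infty}\tilde S\ge(1-8\kappa^2+\kappa\gamma/3)S\ge(1+\kappa\gamma/6)S.$$

The constants $\kappa$ and $\gamma$ do not depend on $F$. Repeating the construction gives admissible families with arbitrarily large score.

**Step 4: Extracting a seed.** By transience, $p_0=\mathbb P(\|Y_l\|\ge4\text{ for }l=1,2,\ldots)$ is positive. Fix an admissible family with $S>2/p_0$. For a new large $n$, put $\Phi=F^1-q$ and

$$v_i=\tfrac12\,\chi(B_{t_i})\,\mu(A_{t_i})\,\mathbf 1\big\{\|B_{t_i}-B_{t_l}\|\ge4/\sqrt n\text{ for all }l<i\big\}.$$

For large $n$, the weights are at most $\sqrt n$ and condition 1 of Definition 1 holds. Condition 2 follows from (16).

By (14) and the same truncation as in Step 3, the gain tends to $p_0S/2>1$. Fix $n$ for which it exceeds $1$. By Fubini's theorem, it still exceeds $1$ for some fixed value of the auxiliary rotations. ∎

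### D. Proof of Lemma 6

Fix $k\ge2$, and put

$$L=1+2\sqrt{1+\ln k},\qquad\sigma=\lceil100L^2\rceil,\qquad n=k\sigma,\qquad\rho=2/\sqrt n.$$

Let $a_t=B_{t/k}$ and $\zeta_t=\sqrt k\,(a_t-a_{t-1})$. Call $t\in\{0,\ldots,k-1\}$ *good* if the Gram matrix of $\zeta_1,\ldots,\zeta_t$ has its spectrum in $[1/2,1.21]$. The index $0$ is always good.

Whether $t$ is good depends only on the path up to $t/k$. The good indices form an initial segment $\{0,\ldots,k'\}$. As $m\to\infty$, the Gram matrices tend to the identity in probability. Choose $m$ so that all indices are good with probability at least $1/2$.

For good $t$ and $u$, we have $\|a_t\|\le1.1$ and $\|a_u-a_t\|\le1.1\sqrt{|u-t|/k}$. Define $g_t$ in the span of $\zeta_1,\ldots,\zeta_{k'}$ by

$$\langle g_t,\zeta_s\rangle=\begin{cases}(t+1-s)^{-1/2},&s\le t,\\-(s-t)^{-1/2},&t<s\le k'.\end{cases}$$

Then $\|g_t\|^2\le4(1+\ln k)$ and $\langle g_t,a_u-a_t\rangle\le-\sqrt{|u-t|/k}$. The functions

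$$P_t(p)=\langle g_t,p-a_t\rangle+\tfrac12\sqrt{\rho^2+\|p-a_t\|^2}$$

are convex and $L$-Lipschitz. For $t\ne u$, they satisfy $P_t(a_u)\le P_u(a_u)-0.45/\sqrt k$.

Since $2L\rho\le0.4/\sqrt k$, the function $P_u$ is strictly larger than all the others on $U(a_u,\rho)$. These balls are therefore disjoint. They lie in $U(0,1.2)$, because $\rho\le0.1$.

Now put

$$F=\max\Big\{q,\ 1+\frac1{20L}\max_{t\le k'}P_t\Big\}.$$

The second entry is at most $1+(\|p\|+1.2)/20$, so $F=q$ for $\|p\|\ge1.9$. On $U(a_u,\rho)$, the second entry is at least $1-\rho/20$, while $q\le0.72$. So $F=1+P_u/(20L)$ there, and

$$\nabla^2F\succeq\frac{\mathrm{Id}}{40L\cdot2^{3/2}\rho}\succeq\frac{\sqrt n}{230L}\,\mathrm{Id}.$$

Take $\Phi=F-q$. Put $v_{\sigma t}=\sqrt n/(230L)$ for good $t$, and let all other weights be zero. This is a seed with gain at least $\sqrt n/(460L\sigma)$, which is $n^{1/2-o(1)}$ as $k\to\infty$. ∎

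## VII. Conclusion

In the $PQ$ plane, and under the advertising rules of [1], bounded accumulated error does not have to be engineered device by device. One policy for each rule achieves it whenever any policy does, and otherwise attains the optimal order of growth. For uncertain resources with four or more setpoint coordinates, no such policy exists. Some knowledge of the device is then necessary, although the resources that show this are artificial.

Three questions remain. We have not determined whether the logarithmic factor in dimension three is needed. We have not treated deterministic resources beyond the plane. Finally, our dead zones are defined through optimization over all bodies, and we have not shown that they can be computed within a real-time control cycle.
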